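# A short proof of the sharp iteration bound for a linear fractional relaxation-based algorithm for sum-of-linear-ratios problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Sun, Qiao and Gao proposed a branch-and-bound algorithm for minimizing a sum of $p$ linear ratios with positive denominators over a polytope. Their main theorem says that it finds an $\epsilon$-optimal point within a number of iterations given by a product formula. That formula is false as printed. We give a short proof of its sharp replacement: the algorithm returns an $\epsilon$-optimal point within $2^h-1$ iterations, where $h$ is the least number of halvings that brings the sum of the initial weighted side lengths down to $\epsilon$ or less. The proof uses one identity and one exchange argument. The bound is attained for every $p\ge2$, every tolerance and every choice of positive weights. We also prove the printed formula for the unmodified algorithm when each of its factors is at least $1$ and each denominator, divided by the last one, varies by a factor of at most $3+2\sqrt2$.

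**Keywords:** global optimization; sum of linear ratios; branch and bound; worst-case complexity

**Mathematics Subject Classification:** 90C26, 90C32

## 1. Introduction

We consider the sum-of-linear-ratios problem

$$
\text{(SLR)}\qquad \min_{x\in\mathcal X}\ \varphi(x)=\sum_{i=1}^{p} r_i(x),\qquad r_i(x)=\frac{\mathbf c_i^\top x+c_{0i}}{\mathbf d_i^\top x+d_{0i}},
$$

where $p\ge2$, the set $\mathcal X\subset\mathbb R^n$ is a nonempty polytope, and all denominators are positive on $\mathcal X$. A point of $\mathcal X$ is *$\epsilon$-optimal* if its value exceeds the minimum by at most $\epsilon>0$.

A single ratio can be minimized by linear programming, through the Charnes–Cooper transformation [2]. Sums of ratios lead to NP-hard problems [3], and exact methods commonly use branch and bound (BB). Kuno [4] and Jiao and Liu [5] branch in spaces whose dimension is governed by $p$ rather than $n$. Iteration bounds for methods of this kind were studied by Jiao and Ma [6] and by Jiao and Shang [7].

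Zhang, Sun, Qiao and Gao [1] introduced the algorithm LFRBBR, which branches on the values of the first $p-1$ ratios. To state their main result, put $q=p-1$ and $I=\{1,\dots,q\}$, and let

$$
s_i(x)=\frac{\mathbf d_i^\top x+d_{0i}}{\mathbf d_p^\top x+d_{0p}},\qquad i\in I.
$$

Let $[a_i^0,b_i^0]$ and $[L_i^0,U_i^0]$ be the ranges of $r_i$ and $s_i$ on $\mathcal X$, and set

$$
w_i^0=(b_i^0-a_i^0)\Big(1-\frac{L_i^0}{U_i^0}\Big),\qquad \alpha_i=\frac{q\,w_i^0}{\epsilon}.
$$

Theorem 2.7 of [1] asserts that LFRBBR finds an $\epsilon$-optimal point within

$$
\Big\lceil \prod_{i\in I}\alpha_i\Big\rceil \tag{1.1}
$$

iterations. In [1], the bounds on $s_i$ depend on a rectangle that the theorem leaves unspecified. We use the initial rectangle, which makes (1.1) largest.

**This assertion is false, so it cannot be proved literally.** Section 3 gives an instance with $p=2$, $n=3$ and $\epsilon=10^{-4}$ on which (1.1) equals $9973$, while the algorithm performs $16383$ iterations. The argument in [1] shows how many rectangles are *necessary* to make all sides short, and then treats that number as *sufficient*.

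We prove the strongest true statement in terms of the same data. For $w\in\mathbb R^q_{\ge0}$, define

$$
h(w)=\min\Big\{\sum_{i\in I}k_i\ :\ k\in\mathbb Z_{\ge0}^q,\ \ \sum_{i\in I}2^{-k_i}w_i\le\epsilon\Big\}. \tag{1.2}
$$

Theorem 2.1 shows that LFRBBR returns an $\epsilon$-optimal point within $2^{h(w^0)}-1$ iterations. This number is less than $\prod_i\max\{1,2\alpha_i\}$, so the order $O(\epsilon^{-(p-1)})$ claimed in [1] is correct. Theorem 3.1 shows that the bound is attained for all positive weights and all tolerances. Thus, for every choice of positive weights and tolerance for which (1.1) is a valid bound, it follows from Theorem 2.1.

Several ingredients are due to others. The algorithm and the estimate in Lemma 2.1 come from [1], and its underestimators are product inequalities of McCormick's type [8]. Bounding a bisection tree by counting the halvings of each side is standard. To our recollection, it underlies the bounds of Jiao and co-authors for other algorithms [6, 7]. Our exchange step is the classical one from marginal allocation [9]. What we add is the use of (1.2) as a rank function, which gives the exact count directly, together with the results of Section 3. No result of [1] is assumed.

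Section 2 describes the algorithm and contains the whole proof of the main theorem. Section 3 treats sharpness and two settings in which the product formula can be recovered. Section 4 concludes.

## 2. Theoretical framework

Write $r(x)=(r_1(x),\dots,r_q(x))$ and $\mathcal H^0=\prod_{i\in I}[a_i^0,b_i^0]$. Throughout, $\mathcal H=\prod_{i\in I}[a_i,b_i]$ is a subrectangle of $\mathcal H^0$, and arithmetic is exact.

### 2.1. Linear fractional relaxation

Fix $\xi_i\notin[a_i^0,b_i^0]$, and let $[m_i,M_i]$ be the range of $|r_i-\xi_i|\,s_i$ on $\mathcal X$. The bounds in [1, Eq (2.9)] can be written without sign cases as

$$
L_i(\mathcal H)=\max\Big\{L_i^0,\ \frac{m_i}{\max_{t\in[a_i,b_i]}|t-\xi_i|}\Big\},\qquad
U_i(\mathcal H)=\min\Big\{U_i^0,\ \frac{M_i}{\min_{t\in[a_i,b_i]}|t-\xi_i|}\Big\}.
$$

We use only two properties, both immediate from these formulas.

- **(B1)** If $x\in\mathcal X$ and $r_i(x)\in[a_i,b_i]$, then $0<L_i^0\le L_i(\mathcal H)\le s_i(x)\le U_i(\mathcal H)\le U_i^0$.
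- **(B2)** Shrinking $\mathcal H$ does not decrease $L_i(\mathcal H)$ or increase $U_i(\mathcal H)$.

Define the *weights*

$$
w_i(\mathcal H)=(b_i-a_i)\Big(1-\frac{L_i(\mathcal H)}{U_i(\mathcal H)}\Big).
$$

By (B1), they are nonnegative and $w(\mathcal H^0)=w^0$. Omitting the arguments $x$ and $\mathcal H$, the relaxation of [1] is

$$
\mathrm{LFRP}(\mathcal H)\quad
\begin{cases}
\min\ \ \sum_{i\in I}\mu_i+r_p\\[2pt]
\text{s.t. }\ \mu_i\ge\theta_i^1:=b_i-(b_i-r_i)\,s_i/L_i, & i\in I,\\
\qquad \mu_i\ge\theta_i^2:=a_i+(r_i-a_i)\,s_i/U_i, & i\in I,\\
\qquad r_i\ge a_i,\quad \mu_i\le b_i, & i\in I,\\
\qquad x\in\mathcal X.
\end{cases}
$$

The functions $r_is_i$, $s_i$ and $r_p$ share a denominator, so the transformation of [2] makes this a linear program. Its feasible set is compact. When that set is nonempty, let $\mathcal{LB}(\mathcal H)$ be the optimal value and $x_{\mathcal H}$ the $x$-part of the computed minimizer.

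**Lemma 2.1.**

(i) *If $x\in\mathcal X$ and $r(x)\in\mathcal H$, then $\mathrm{LFRP}(\mathcal H)$ is feasible and $\mathcal{LB}(\mathcal H)\le\varphi(x)$.*

(ii) *If $\mathrm{LFRP}(\mathcal H)$ is feasible, then $r(x_{\mathcal H})\in\mathcal H$ and $\varphi(x_{\mathcal H})-\mathcal{LB}(\mathcal H)\le\sum_{i\in I}w_i(\mathcal H)$.*

*Proof.* (i) By (B1), $s_i/L_i\ge1\ge s_i/U_i$, so $\theta_i^1\le r_i$ and $\theta_i^2\le r_i$. Hence $\mu=r(x)$ is feasible, with value $\varphi(x)$.

(ii) At the minimizer, $\theta_i^1\le\mu_i\le b_i$ forces $r_i\le b_i$. So $r(x_{\mathcal H})\in\mathcal H$, and (B1) gives

$$
r_i-\mu_i\ \le\ r_i-\theta_i^2\ =\ (r_i-a_i)\Big(1-\frac{s_i}{U_i}\Big)\ \le\ w_i(\mathcal H).
$$

Sum over $i\in I$. □

### 2.2. Region elimination and the algorithm

Let $\mathcal{UB}$ be the incumbent value and let $\hat\mu=\min_{\mathcal X}r_p$. Region elimination replaces each $b_i$ by $\min\{b_i,\delta_i\}$, where

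$$
\delta_i=\mathcal{UB}-\hat\mu-\sum_{j\in I\setminus\{i\}}a_j,
$$

and discards the rectangle if it becomes empty. If $x\in\mathcal X$ and $r(x)\in\mathcal H$ is cut away, then $r_i(x)>\delta_i$ for some $i$, and hence $\varphi(x)>\mathcal{UB}$.

**Algorithm LFRBBR** [1, Algorithm 1].

- **Step 0.** Solve $\mathrm{LFRP}(\mathcal H^0)$. Set $x^v=x_{\mathcal H^0}$, $\mathcal{UB}=\varphi(x^v)$ and $\Xi=\{\mathcal H^0\}$.
- **Step 1.** If no $\mathcal H\in\Xi$ has $\mathcal{LB}(\mathcal H)<\mathcal{UB}-\epsilon$, return $x^v$. Otherwise remove from $\Xi$ a rectangle $\mathcal H$ with the least lower bound.
- **Step 2.** Bisect $\mathcal H$ at the midpoint of a side $\tau$ of largest weight. Apply region elimination to both halves.
- **Step 3.** For each surviving child $\mathcal H'$, solve $\mathrm{LFRP}(\mathcal H')$. If it is feasible and $\mathcal{LB}(\mathcal H')<\mathcal{UB}-\epsilon$, store $\mathcal H'$ in $\Xi$. If, in addition, $\varphi(x_{\mathcal H'})<\mathcal{UB}$, set $x^v=x_{\mathcal H'}$ and $\mathcal{UB}=\varphi(x^v)$. After both children are processed, go to Step 1.

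An *iteration* is one execution of Step 2. The *depth* of a rectangle is the number of bisections leading to it from $\mathcal H^0$.

**Remark 2.1.** Two details of [1] need interpretation. First, we stop when $\Xi$ is empty, as the proof in [1] presumes. Second, [1] takes $\xi_i=1$ when $a_i^0>0$, although its next display requires $\xi_i\le a_i^0-1$. We allow any $\xi_i$ outside $[a_i^0,b_i^0]$. Neither detail causes the failure of (1.1).

### 2.3. Convergence and complexity

**Theorem 2.1.** *For every instance of* SLR *and every $\epsilon>0$,* LFRBBR *stops after at most $2^{h(w^0)}-1$ iterations and returns an $\epsilon$-optimal point.*

*Proof.* **Number of iterations.** Every stored rectangle satisfies $\mathcal{UB}\le\varphi(x_{\mathcal H})$. By Lemma 2.1(ii), a rectangle selected for bisection therefore satisfies

$$
\epsilon<\mathcal{UB}-\mathcal{LB}(\mathcal H)\le\sum_{i\in I}w_i(\mathcal H). \tag{2.1}
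$$

Write $w=w(\mathcal H)$, and let $k$ attain $h(w)$ in (1.2). By (2.1), $k\ne0$.

We may assume $k_\tau\ge1$. Indeed, if $k_\tau=0$, move one unit to $k_\tau$ from some $k_j\ge1$. This changes $\sum_i2^{-k_i}w_i$ by $2^{-k_j}w_j-w_\tau/2$, which is nonpositive because $w_\tau$ is a largest weight.

By (B2), a child $\mathcal H'$ has $w_\tau(\mathcal H')\le w_\tau/2$ and $w_i(\mathcal H')\le w_i$ for all $i$. Lowering $k_\tau$ by one thus gives an admissible vector for $w(\mathcal H')$, so

$$
h(w(\mathcal H'))\le h(w(\mathcal H))-1.
$$

Every bisected rectangle has $h\ge1$, and therefore has depth less than $h(w^0)$. A binary tree has at most $2^{h(w^0)}-1$ nodes at these depths.

**Accuracy.** Fix $x\in\mathcal X$. We claim that, at each visit to Step 1, either $\varphi(x)\ge\mathcal{UB}-\epsilon$ or $r(x)$ lies in a member of $\Xi$. This holds initially. Afterwards, $r(x)$ can cease to be covered by $\Xi$ in only two ways. It may be cut away by region elimination, in which case $\varphi(x)>\mathcal{UB}$. Or it may lie in a child $\mathcal H'$ that is not stored, in which case Lemma 2.1(i) gives $\varphi(x)\ge\mathcal{LB}(\mathcal H')\ge\mathcal{UB}-\epsilon$. Since $\mathcal{UB}$ never increases, the claim follows.

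At termination, every member of $\Xi$ has lower bound at least $\mathcal{UB}-\epsilon$. By the claim and Lemma 2.1(i), $\varphi(x)\ge\mathcal{UB}-\epsilon=\varphi(x^v)-\epsilon$. □

**Remark 2.2.** The bound compares with (1.1) as follows:

$$
\prod_{i\in I}\alpha_i\ \le\ 2^{h(w^0)}\ \le\ \prod_{i\in I}\max\{1,2\alpha_i\}. \tag{2.2}
$$

For the right inequality, take $k_i$ in (1.2) to be the least nonnegative integer with $2^{k_i}\ge\alpha_i$. For the left, apply the arithmetic–geometric mean inequality to an optimal $k$, which gives $\epsilon\ge q\big(2^{-h(w^0)}\prod_iw_i^0\big)^{1/q}$.

**Remark 2.3.** The convergence statements of [1] are included. When $\mathrm{LFRP}(\mathcal H)$ is feasible, Lemma 2.1 gives

$$
\mathcal{LB}(\mathcal H)\le\min\{\varphi(x):x\in\mathcal X,\ r(x)\in\mathcal H\}\le\varphi(x_{\mathcal H})\le\mathcal{LB}(\mathcal H)+q\max_iw_i(\mathcal H).
$$

This contains Theorems 2.3 and 2.4 of [1]. By (2.1), the algorithm stops once a stored rectangle with the least lower bound has $q\max_iw_i(\mathcal H)\le\epsilon$. Together with the accuracy statement, this is Theorem 2.6 of [1].

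### 2.4. Differences between the two analyses

Table 1 shows where the argument has been shortened.

**Table 1.** Ingredients of the two analyses.

| Ingredient | Reference [1] | This paper |
|---|---|---|
| Reformulation | Lifted problem and equivalence theorem | Not needed |
| Bounds on $s_i$ | Four index classes | No case distinction |
| Relaxation error | Minimum of two error terms | One identity |
| Counting | Pigeonhole argument on a uniform grid | An integer that drops at each bisection |
| Resulting bound | (1.1), false in general | $2^{h(w^0)}-1$, attained |

## 3. Worst-case instances

The proof of Theorem 2.1 is complete and does not depend on this section. Here we show that correcting (1.1) is unavoidable, and determine two settings in which a product formula survives.

### 3.1. Sharpness of the bound

For $K>1$ and $\Delta_1,\dots,\Delta_q>0$, consider the following problem in $3q$ variables.

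**Problem 1**

$$
\begin{cases}
\min\ \ \displaystyle\sum_{i\in I}\frac{\Delta_iy_i}{v_i}+\sum_{i\in I}\Delta_i(z_i-y_i)\\[8pt]
\text{s.t. }\ 0\le y_i\le v_i,\quad 1/K\le v_i\le K,\quad \max\{0,v_i-1\}\le z_i\le K,\quad i\in I.
\end{cases}
$$

The second sum is the ratio $r_p$, with denominator $1$. Thus $s_i=v_i$ and $\mathcal H^0=\prod_i[0,\Delta_i]$.

**Theorem 3.1.** *For all $p\ge2$, $\epsilon>0$ and $w_1,\dots,w_q>0$, there is an instance of Problem 1 with $w^0=w$ on which* LFRBBR *performs exactly $2^{h(w)}-1$ iterations, however ties are broken.*

*Proof.* We first record four facts about Problem 1.

(a) *Always $\mathcal{UB}\ge0$.* With $t=y_i/v_i\in[0,1]$, we have

$$
t+z_i-y_i\ge\max\{t(1-v_i),\ (1-t)(v_i-1)\}\ge0,
$$

so $\varphi\ge0$.

(b) *Region elimination removes nothing.* The point with all $y_i=v_i=1$ and $z_i=0$ shows that $\hat\mu\le-\sum_j\Delta_j$. By (a), $\delta_i\ge\Delta_i\ge b_i$.

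(c) *For every $\mathcal H$, we have $L_i(\mathcal H)=1/K$ and $U_i(\mathcal H)=K$.* Each value of $r_i$ occurs both with $v_i=1/K$ and with $v_i=K$, so this follows from (B1). In particular, $w_i(\mathcal H)=(1-K^{-2})(b_i-a_i)$.

(d) *For every $\mathcal H$,*

$$
\mathcal{LB}(\mathcal H)\le-\frac{K-1}{K+1}\sum_{i\in I}(b_i-a_i)=-\Big(\frac K{K+1}\Big)^2\sum_{i\in I}w_i(\mathcal H). \tag{3.1}
$$

To see this, take $v_i=1$, $z_i=0$ and

$$
r_i=\Delta_iy_i=\frac{a_i+Kb_i}{K+1},\qquad \mu_i=\frac{Ka_i+b_i}{K+1}.
$$

Then $\theta_i^1=\theta_i^2=\mu_i$, so this point is feasible for $\mathrm{LFRP}(\mathcal H)$. Its value is $\sum_i(\mu_i-r_i)$, which gives (3.1).

Now put $\Delta_i=w_i/(1-K^{-2})$, so that $w^0=w$. If $h(w)=0$, Theorem 2.1 finishes the proof. Otherwise, let $\sigma$ be the least of the finitely many sums $\sum_i2^{-k_i}w_i$ with $k\in\mathbb Z_{\ge0}^q$ and $\sum_ik_i<h(w)$. By (1.2), $\sigma>\epsilon$, so we can choose $K$ with $(K/(K+1))^2\sigma>\epsilon$.

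By (b) and (c), a rectangle of depth less than $h(w)$ has total weight at least $\sigma$. By (a) and (d), its lower bound is less than $-\epsilon\le\mathcal{UB}-\epsilon$. It is therefore stored, and the algorithm cannot stop until it has been bisected. Hence all $2^{h(w)}-1$ nodes at these depths are bisected. Theorem 2.1 excludes further iterations. □

**Example 3.1.** Take $p=2$, $K=19$, $\Delta_1=1$ and $\epsilon=10^{-4}$, the tolerance used in the experiments of [1]. The rule of [1] gives the admissible value $\xi_1=-1$. We have $w_1^0=360/361$, so (1.1) equals $9973$ and $h(w^0)=14$. By (3.1), every interval of depth at most $13$ has lower bound at most $-0.9\cdot2^{-13}<-10^{-4}$. The algorithm therefore performs exactly $2^{14}-1=16383$ iterations.

**Remark 3.1.** Formula (1.1) fails for every $p$ and for arbitrarily small tolerances. Given positive weights and an integer $j\ge2$, choose $\epsilon$ so that $\prod_i\alpha_i=2^j+1$. Then (2.2) gives $h(w^0)\ge j+1$. The instance of Theorem 3.1 needs at least $2^{j+1}-1>2^j+1$ iterations.

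### 3.2. Recovering the product formula

The instances above use denominators that vary widely. When the variation is moderate, the printed bound is correct.

**Proposition 3.1.** *Suppose that $\alpha_i\ge1$ and $U_i^0\le(3+2\sqrt2)L_i^0$ for all $i\in I$. Then* LFRBBR *performs fewer than $\prod_i\alpha_i$ iterations.*

*Proof.* Consider the minimizer of $\mathrm{LFRP}(\mathcal H)$, and drop the index $i$. We have $L\le s\le U$, and the two underestimators give

$$
r-\mu\le\frac{(b-r)(s-L)}{L},\qquad r-\mu\le\frac{(r-a)(U-s)}{U}.
$$

If $L=U$, then $r-\mu\le0$. Otherwise, multiply these inequalities by $L(U-s)$ and $U(s-L)$, respectively, and add. Since $s+LU/s\ge2\sqrt{LU}$, we obtain

$$
r-\mu\le(b-a)\frac{(s-L)(U-s)}{s(U-L)}\le(b-a)\frac{(\sqrt U-\sqrt L)^2}{U-L}=\frac{w(\mathcal H)}{\big(1+\sqrt{L/U}\big)^2}\le\frac{w(\mathcal H)}2 .
$$

The last step uses $L/U\ge3-2\sqrt2=(\sqrt2-1)^2$.

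Thus (2.1) improves to $\sum_iw_i(\mathcal H)>2\epsilon$. The count in Theorem 2.1 then applies with $2\epsilon$ in place of $\epsilon$ in (1.2). For this tolerance, $k_i=\lfloor\log_2\alpha_i\rfloor\ge0$ is admissible. The number of iterations is at most $\prod_i2^{k_i}-1<\prod_i\alpha_i$. □

For arbitrary instances, a change of cut point gives the product formula with the ceiling moved inside.

**Proposition 3.2.** *Divide side $i$ of $\mathcal H^0$ into $n_i=\max\{1,\lceil\alpha_i\rceil\}$ equal parts. In Step 2, replace the midpoint by any division point interior to side $\tau$ of $\mathcal H$. Such a point always exists, and the modified algorithm returns an $\epsilon$-optimal point within $\prod_in_i-1$ iterations.*

*Proof.* Neither (2.1) nor the accuracy argument depends on the cut point. By (2.1), $w_\tau(\mathcal H)>\epsilon/q$. Hence (B1) gives

$$
b_\tau-a_\tau>\frac{b_\tau^0-a_\tau^0}{\alpha_\tau}\ge\frac{b_\tau^0-a_\tau^0}{n_\tau},
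$$

so an interior division point exists.

Carry out the same cuts starting from $\mathcal H^0$, without eliminating or discarding anything. This maintains a partition of the $\prod_in_i$ grid cells into nonempty blocks, with each stored rectangle contained in its own block. Every iteration splits one block in two, which can happen at most $\prod_in_i-1$ times. □

## 4. Conclusions

The convergence and complexity of LFRBBR follow from one identity for the relaxation error and one integer that decreases at every bisection. The resulting bound $2^{h(w^0)}-1$ is the exact worst case for given positive weights and tolerance. The product formula of [1] has the correct order in $\epsilon$, but it is not an upper bound in general. It holds under the hypotheses of Proposition 3.1, and a version with rounded factors holds for all instances if cuts are made at grid points.

## References

1. B. Zhang, Y. Sun, Y. Qiao, Y. Gao, A linear fractional relaxation-based algorithm for solving sum-of-linear-ratios problems, *AIMS Math.*, **10** (2025), 22650–22677.
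2. A. Charnes, W. Cooper, Programming with linear fractional functionals, *Nav. Res. Logist. Q.*, **9** (1962), 181–186.
3. T. Matsui, NP-hardness of linear multiplicative programming and related problems, *J. Glob. Optim.*, **9** (1996), 113–119.
4. T. Kuno, A branch-and-bound algorithm for maximizing the sum of several linear ratios, *J. Glob. Optim.*, **22** (2002), 155–174.
5. H. Jiao, S. Liu, A practicable branch and bound algorithm for sum of linear ratios problem, *Eur. J. Oper. Res.*, **243** (2015), 723–730.
6. H. Jiao, J. Ma, An efficient algorithm and complexity result for solving the sum of general affine ratios problem, *Chaos Soliton. Fract.*, **164** (2022), 112701.
7. H. Jiao, Y. Shang, Image space branch-reduction-bound algorithm for globally solving the sum of affine ratios problem, *J. Comput. Math.*, **43** (2025), 203–228.
8. G. P. McCormick, Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems, *Math. Program.*, **10** (1976), 147–175.
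9. B. Fox, Discrete optimization via marginal analysis, *Manage. Sci.*, **13** (1966), 210–216.
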